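# A Phase Transition for Stable Phase Retrieval That Is the Same for All Unitary 2-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a $d\times d$ unitary $U$ from $m$ measurements $|\mathrm{tr}(C_i^\dagger U)|^2$, where the $C_i$ are sampled independently from an exact unitary 2-design, using Kimmel and Liu's version of PhaseLift. Let $d\to\infty$ with $m/d^2\to\alpha$, and let $U$ lie outside a design-dependent set of vanishing Haar measure. We prove that the best constant relating infidelity to $\ell_1$ noise converges to a limit, and that this limit is the same for every 2-design.

It follows that stable recovery has a sharp threshold $\alpha_*$ that does not depend on the design. We show that $4.39<\alpha_*<8.79$. Above $\alpha_*$, recovery is exact and stable. Below it, no dimension-independent $\ell_1$ stability bound holds. In particular, random Clifford operations and Haar-random unitaries have the same threshold. We prove the analogous theorem for vectors and spherical 2-designs.

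## I. Introduction

### A. Phase Retrieval for Unitary Matrices

Kimmel and Liu [1] introduced the problem of recovering a unitary $U\in\mathbb C^{d\times d}$ from the numbers $|\mathrm{tr}(C_i^\dagger U)|^2$, where $C_1,\dots,C_m$ are known unitaries. When the $C_i$ are Clifford operations, these numbers can be estimated by randomized benchmarking [2].

A basic question is how much randomness the $C_i$ need. A distribution on the unitary group is a *unitary $t$-design* if the mean of $C^{\otimes t}\otimes(C^\dagger)^{\otimes t}$ agrees with its Haar mean. It was shown in [1] that $O(d^2\ln d)$ samples from a 4-design recover every $U$. For 2-designs, [1] obtained approximate recovery of most $U$, with extra constraints in the algorithm. Roth et al. [3] extended the first result to the Clifford group by computing its fourth moments.

The situation for vectors in $\mathbb C^n$ is similar. PhaseLift [4] succeeds with $O(n)$ Gaussian measurements [5], and with $O(n)$ samples from a 4-design [6], [7]. Some 2-designs need $\Omega(n^2)$ samples for some signals [8].

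These bounds are not sharp enough to compare one ensemble with another. Yet the simulations in [1], [3] show Clifford and Haar measurements performing almost identically on random $U$, with a fitted transition at $m\approx4.8d^2$ for $d\le16$ in [1]. The explanation proposed there is that the Clifford group is close to a 4-design. We show that, for stable recovery, the agreement is asymptotically exact and requires only the 2-design property.

### B. PhaseLift Algorithm

Let $\Gamma_U=\mathrm{vec}(U)\mathrm{vec}(U)^\dagger/d$ be the Choi state of $U$. Define
$$\mathcal A(\Gamma)=\big[d\,\mathrm{vec}(C_i)^\dagger\,\Gamma\,\mathrm{vec}(C_i)\big]_{i=1}^m,$$
so that $\mathcal A(\Gamma_U)_i=|\mathrm{tr}(C_i^\dagger U)|^2$. Given data with $\|y-\mathcal A(\Gamma_U)\|_{\ell_p}\le\eta$, the program of [1] (where $p=2$) is
$$\min\ \mathrm{tr}\,\Gamma\quad\text{such that}\quad\|\mathcal A(\Gamma)-y\|_{\ell_p}\le\eta,\quad\Gamma\succeq0,\quad\mathrm{tr}_1\Gamma=\mathrm{tr}_2\Gamma=(I/d)\,\mathrm{tr}\,\Gamma.\tag{I.1}$$

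Let $\mathcal K$ be the set of $\Gamma\succeq0$ that satisfy the partial trace constraints and have $\mathrm{tr}\,\Gamma\le1$. It contains every solution of (I.1). We measure performance by the *stability constant*
$$\kappa(\mathcal A,U)=\inf_{\Gamma\in\mathcal K,\ \Gamma\ne\Gamma_U}\ \frac{m^{-1}\|\mathcal A(\Gamma-\Gamma_U)\|_{\ell_1}}{1-\mathrm{tr}(\Gamma\Gamma_U)}.\tag{I.2}$$
The denominator is positive, so $\kappa>0$ implies exact recovery from noiseless data.

### C. A Phase Transition for Unitary 2-Designs

Throughout, $d\to\infty$ along any sequence, and $m/d^2\to\alpha\in(0,\infty)$. For each $d$ we fix an exact unitary 2-design, finite or infinite, and draw the $C_i$ from it independently. "With high probability" (w.h.p.) means with probability tending to 1.

As in [1], we need a non-spikiness condition, although ours does not enter the algorithm. In Section III-A we attach to the design a set $\mathcal S$ of $\exp(O(d^2/\sqrt{\ln d}))$ matrices, each of Frobenius norm at most $\sqrt d$. A deterministic sequence of unitaries $U$ is *non-spiky* if
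$$\max_{w\in\mathcal S}|\mathrm{tr}(w^\dagger U)|/d\to0 .$$

**Proposition I.1.** *For Haar-random $U$, this maximum is at most $(\ln d)^{-1/8}$, except with probability $\exp(-\Omega(d^2/(\ln d)^{1/4}))$.*

Our main results are the following.

**Theorem I.2.** *There is a function $\kappa_*:(0,\infty)\to[0,1]$ such that, for every sequence of unitary 2-designs and every non-spiky $U$,*
$$\kappa(\mathcal A,U)\to\kappa_*(\alpha)\quad\text{in probability.}$$

The function $\kappa_*$ is given by the variational formula (IV.3).

**Theorem I.3.** *There is a numerical constant $\alpha_*$, with*
$$4.39<\frac1{2-\sqrt\pi}\le\alpha_*\le\frac2{2-\sqrt\pi}<8.79,$$
*such that the following holds for every sequence of unitary 2-designs and every non-spiky $U$.*

*(a) If $\alpha>\alpha_*$, there is a constant $K$, depending only on $\alpha$, such that w.h.p.*
$$\|\Gamma-\Gamma_U\|_*\le\frac Km\,\|\mathcal A(\Gamma-\Gamma_U)\|_{\ell_1}\quad\text{for all }\Gamma\in\mathcal K.\tag{I.3}$$
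*In particular, for $p\ge1$, every solution of (I.1) is within $2K\eta/m^{1/p}$ of $\Gamma_U$ in trace norm.*

*(b) If $\alpha<\alpha_*$, then for every fixed $K$, statement (I.3) is false w.h.p.*

**Theorem I.4.** *Consider a unit vector $x\in\mathbb C^n$, and measurements $\mathcal A(\Gamma)_i=n\,w_i^\dagger\Gamma w_i$ with the $w_i$ drawn independently from an exact spherical (complex projective) 2-design. Let $m/n\to\alpha$, replace $\Gamma_U$ by $xx^\dagger$, and omit the partial trace constraints. Then Theorems I.2 and I.3 hold for non-spiky $x$, as defined in Section VI. The limit and threshold may differ from the unitary ones. They are again independent of the design, and the threshold obeys the same bounds.*

Earlier universality results for such programs use independence, or weak dependence, between the coordinates of a measurement vector. This is the case in [9], which states a threshold for real PhaseLift, and in recent work on ellipsoid fitting [10]. Montanari and Saeed [11] assume instead that the optimization takes place among directions with Gaussian marginals. The definition of a 2-design provides neither assumption.

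Our proof has three steps. We show that all non-Gaussian behavior of the design is tied to the small set $\mathcal S$. We use convexity to show that such behavior cannot lower $\kappa$. Finally, we identify the limit of the Gaussian problem. The partial trace constraints involve matrix products, so this last step uses free probability.

### D. Application to Quantum Process Tomography

The average gate fidelity between $C$ and $U$ is $(|\mathrm{tr}(C^\dagger U)|^2+d)/(d^2+d)$. So, for large $d$, the fidelities with $8.8d^2$ random Clifford operations stably determine a typical gate among all unital channels.

Replacing the Clifford group by Haar measure changes neither the threshold nor the limiting stability constant. The same is true of any subgroup that is still a 2-design. The order 2 cannot be lowered: the Pauli operators form a 1-design, and they do not distinguish $U$ from $U^\dagger$. These statements count fidelities, not the experimental shots needed to estimate them.

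### E. Outlook

Theorem I.3(b) asserts instability. We do not prove that recovery from perfectly noiseless data fails below $\alpha_*$. We also do not evaluate $\alpha_*$, or give a rate of convergence. It would be interesting to settle these points, and to treat channels of higher Kraus rank.

## II. Outline of the Paper

Section III compares 2-designs with Gaussian vectors. Section IV analyzes the Gaussian problem. Section V proves Theorems I.2 and I.3, and Section VI proves Theorem I.4.

### A. Notation

Let $n=d^2$ and $\tau=\mathrm{tr}/d$. We identify $\mathbb C^{d\times d}$ with $\mathbb C^n$, using $\langle u,v\rangle=\tau(u^\dagger v)$ and the associated norm $\|v\|$. We also write $\|v\|_1=\tau|v|$, and $\|v\|_\infty$ for the operator norm of the matrix $v$. The norm of a tuple of vectors is the $\ell_2$ sum of their norms.

The symbol $uv^*$ denotes a rank-one operator on $\mathbb C^n$, while $uv^\dagger$ is a matrix product. Operators on $\mathbb C^n$ have the usual trace and norms $\|\cdot\|_F$, $\|\cdot\|_*$. Define linear maps by
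$$\rho_1(uv^*)=v^\dagger u,\qquad\rho_2(uv^*)=uv^\dagger .$$
These are the partial traces, up to scaling and transposition.

The signal is the unit vector $x=U$, and $P_\perp$ is the projection onto $x^\perp$. A measurement vector is $a=d\,e^{i\vartheta}C$, with an independent uniform phase $\vartheta$. Thus $\mathcal A(\Gamma)_i=a_i^*\Gamma a_i$, $\|a\|^2=n$ and $\mathbb E\,aa^*=I$.

We write $G$ for an $m\times n$ matrix of independent standard complex Gaussians. All complex Gaussian vectors are centered and circularly symmetric. On $\mathbb C^m$ we use the inner product $\mathrm{avg}_i\,\bar u_iv_i$, where $\mathrm{avg}_i=\frac1m\sum_i$. The operator norm of $G$ is then bounded w.h.p. and in $L^2$. The letter $K$ denotes constants independent of $d$.

We use two standard facts about Haar measure [12, Ch. 5], stated for the norm $\|\cdot\|$. First, $\mathrm{Var}f\le(K/n)\,\mathbb E\|\nabla f\|^2$. Second, if $f$ is 1-Lipschitz, then
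$$\Pr[|f-\mathbb Ef|>t]\le4e^{-nt^2/K}.\tag{II.1}$$

Because of the random phase, the real moments of $a$ up to order four equal those for Haar measure. So the first fact gives, for every real symmetric $B$ on $\mathbb R^{2n}\cong\mathbb C^n$,
$$\mathrm{Var}(a^TBa)\le K\|B\|_F^2.\tag{II.2}$$
In particular, $\mathbb E|\langle a,v\rangle|^4\le K\|v\|^4$.

## III. Comparing 2-Designs with Gaussian Measurements

### A. Non-spikiness condition

Most marginals of a vector like $a$ are nearly Gaussian [13]. We need a stronger statement that survives taking linear combinations. Let
$$\chi(v)=\mathbb E\exp(i\sqrt2\,\mathrm{Re}\langle a,v\rangle),\qquad\|v\|_{\mathcal S}=\max_{w\in\mathcal S}|\langle w,v\rangle| .$$

**Lemma III.1.** *There is a subset $\mathcal S$ of the unit ball, depending only on the design, with $\ln|\mathcal S|=O(n/\sqrt{\ln n})$, such that for every fixed $R$ and all $\|v\|,\|w\|\le R$,*
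$$\big|\chi(v+w)-\chi(v)e^{-\|w\|^2/2}\big|\le K_R\big(\|w\|_{\mathcal S}+|\langle v,w\rangle|+n^{-1/5}\big).$$

The proof uses Gaussian smoothing to bound a covering number, as in Latała's work on Gaussian chaoses [14].

*Proof.* Work in $\mathbb R^N$, where $N=2n$. The vector $X=\sqrt2a$ is symmetric and isotropic, with $\|X\|^2=N$, and $\chi(v)=\mathbb E\cos(X\cdot v)$. Define
$$F(v)=\nabla\chi(v)+\chi(v)v,$$
which would vanish if $X$ were Gaussian. Isotropy gives $\|\nabla\chi\|\le1$. The Jacobian of $F$ is
$$DF(v)=-\mathbb E\big[(XX^T-I)\cos(X\cdot v)\big]+v\,\nabla\chi(v)^T .$$
Testing the first term against a symmetric matrix and using (II.2), we get $\|DF(v)\|_F\le K+\|v\|$.

Put $t^2=\frac12\ln N$ and $\delta=N^{-1/5}$. For $\|v\|\le(\ln N)^{1/4}$, let $u$ have law $\gamma_v=\mathcal N(v,t^2I/N)$. Since $\|X\|^2=N$, we have $\mathbb E\chi(u)=e^{-t^2/2}\chi(v)$. Differentiating this identity, and using Gaussian integration by parts, gives
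$$N^{1/4}\,\mathbb EF(u)=F(v)+(t^2/N)\nabla\chi(v).$$
The Gaussian Poincaré inequality and the bound on $DF$ now give
$$\mathbb E\|N^{1/4}F(u)-F(v)\|^2=O(N^{-1/2}\ln^2N)=o(\delta^2).$$
So the set $E_v=\{u:\|N^{1/4}F(u)-F(v)\|<\delta/2\}$ has $\gamma_v(E_v)\ge\frac12$ for large $N$. By Cauchy–Schwarz,
$$\tfrac14\le\gamma_v(E_v)^2\le\gamma_0(E_v)\,e^{N\|v\|^2/t^2}\le\gamma_0(E_v)\,e^{2N/\sqrt{\ln N}}.$$

If $\|F(v)-F(v')\|\ge\delta$, then $E_v$ and $E_{v'}$ are disjoint. Hence the values of $F$ on the ball of radius $(\ln N)^{1/4}$ have a $\delta$-net with at most $4e^{2N/\sqrt{\ln N}}$ points. Let $\mathcal S$ consist of the vectors $f/\max(1,\|f\|)$, for $f$ in this net.

Since $\|F(u)\|\le1+\|u\|$, we have $|F(u)\cdot w|\le K_R(\|w\|_{\mathcal S}+\delta)$ whenever $\|u\|\le2R$. The lemma follows by integrating, over $s\in[0,1]$, the identity
$$\frac{d}{ds}\Big[e^{s^2\|w\|^2/2}\chi(v+sw)\Big]=e^{s^2\|w\|^2/2}\Big[F(v+sw)\cdot w-(v\cdot w)\chi(v+sw)\Big].\qquad\square$$

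Proposition I.1 follows from (II.1) and a union bound over $\mathcal S$.

From now on we assume $\|x\|_{\mathcal S}\to0$. Multiplying the design and $\mathcal S$ on the left by $U^\dagger$, **we may assume that $x$ is the identity matrix.**

Two tight sequences of random vectors *merge* if the difference of their expectations tends to zero for each bounded continuous test function. Lemma III.1 and Lévy's continuity theorem give the following.

**Corollary III.2.** *Let $b$ and $r$ be deterministic tuples of fixed length and bounded norm, with $\|r_l\|_{\mathcal S}\to0$ and $\langle b_j,r_l\rangle\to0$ for all $j,l$. Then $(\langle a,b\rangle,\langle a,r\rangle)$ merges with $(\langle a,b\rangle,\langle a',r\rangle)$, where $a'$ is an independent standard Gaussian vector.*

The tuple $b$ is allowed to be spiky.

### B. Lindeberg's method

Let $\Theta$ be a finite set with $\ln|\Theta|=O(m)$. Let $\ell_1,\dots,\ell_m$ be independent copies of a random function $\ell:\Theta\to[0,\infty)$ with $\mathbb E\ell(\theta)^2\le K^2$. For $I\subset\{1,\dots,m\}$, put
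$$\Phi_I=\min_\theta\frac1m\sum_{i\notin I}\ell_i(\theta),\qquad\Phi=\Phi_\emptyset .$$
Part (b) below is a version of the free energy method of [11].

**Lemma III.3.** *(a) We have $\mathbb E\Phi_I\ge\mathbb E\Phi-K|I|/m$ and $\Pr[\Phi_I\le\mathbb E\Phi_I-t]\le e^{-mt^2/2K^2}$.*

*(b) Let $\ell'$ be another such function, with minimum $\Phi'$. Suppose that $(\ell(\theta_j))_{j\le p}$ and $(\ell'(\theta_j))_{j\le p}$ merge, for each fixed $p$ and all sequences of points $\theta_1,\dots,\theta_p$. Then $\mathbb E\Phi-\mathbb E\Phi'\to0$.*

*Proof.* (a) For the first claim, evaluate the omitted terms at the minimizer for $\Phi_I$, which is independent of them.

For the second, take $I=\emptyset$; the general case is identical. The $i$th Doob martingale difference of $\Phi$ is the conditional centering of
$$X_i=\mathbb E[\Phi-\Phi_{\{i\}}\mid\ell_1,\dots,\ell_i]\ge0 .$$
By the same evaluation argument, $X_i$ has conditional second moment at most $K^2/m^2$. For $X\ge0$ and $s\ge0$, we have $\mathbb Ee^{-s(X-\mathbb EX)}\le e^{s^2\mathbb EX^2/2}$. Multiply these bounds and optimize over $s$.

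(b) Replace the minimum by $-(\beta m)^{-1}\ln\sum_\theta e^{-\beta\sum_i\ell_i(\theta)}$, at a cost $O(1/\beta)$. Exchanging one $\ell_i$ for $\ell_i'$ changes the expectation by $(\beta m)^{-1}(\mathbb E\ln Y-\mathbb E\ln Y')$, where
$$Y=\sum_\theta\pi(\theta)e^{-\beta\ell(\theta)}\in(0,1],$$
$Y'$ is defined likewise, and the probability vector $\pi$ depends only on the other samples.

By hypothesis, corresponding moments of $Y$ and $Y'$ differ by $o(1)$, uniformly in $\pi$. Jensen's inequality gives $0\le-\ln Y\le\beta\sum_\theta\pi(\theta)\ell(\theta)$, so the logarithms are bounded in $L^2$. Truncating the logarithm and approximating it by a polynomial, we get $\mathbb E\ln Y-\mathbb E\ln Y'\to0$ uniformly. Sum over $i$, and then let $\beta\to\infty$. $\square$

### C. Splitting off the spiky part

Write $g_i=\langle a_i,x\rangle$. We first note that w.h.p.
$$\mathrm{avg}_i\,(1+|g_i|)\,|\langle a_i,u\rangle|\le K\|u\|\quad\text{for all }u.\tag{III.1}$$
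Indeed, let $S$ be $m$ times the supremum of the left side over unit vectors. Symmetrization and contraction give $\mathbb ES\le2m+K\sqrt{mn}$. The Efron–Stein inequality and the fourth moment bound give
$$\mathrm{Var}\,S\le\sqrt n\;\mathbb E\big[S\max_i(1+|g_i|)\big]\le Kn^{3/4}(\mathbb ES^2)^{1/2}.$$
Hence $\mathrm{Var}\,S=o(m^2)$, and (III.1) follows.

Fix $k$, $R$, and a continuous function $\psi:\mathbb C\times\mathbb C^k\to[0,\infty)$ of at most quadratic growth. Let $\mathcal V$ be a nonempty deterministic set of $k$-tuples in $x^\perp$, of norm at most $R$. Put $\theta_n=(\ln n)^{-1/8}$. For a $k$-tuple $b$ in $x^\perp$ with $\|b\|\le R$, define
$$\mathcal V(b)=\{v\in\mathcal V:\ |\langle b_j,v_l-b_l\rangle|\le R\theta_n\text{ for all }j,l\},$$
$$H(b)=\mathbb E\inf_{v\in\mathcal V(b)}\mathrm{avg}_i\ \psi\big((Gx)_i,\ \langle a_i,b\rangle+(G(v-b))_i\big).$$
Here $G$ is independent of the $a_i$, and $\inf\emptyset=\infty$. In this problem the design acts only on the fixed tuple $b$.

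**Proposition III.4.** *For every $\varepsilon>0$, w.h.p.*
$$\inf_{v\in\mathcal V}\mathrm{avg}_i\,\psi(g_i,\langle a_i,v\rangle)\ \ge\ \inf_bH(b)-\varepsilon .$$

*Proof.* We decompose $v\in\mathcal V$ greedily, as in [15]. Start with $E=\{0\}$. While $|\langle w,v_l-P_Ev_l\rangle|>\theta_n$ for some $l$ and some $w\in\mathcal S$, adjoin $P_\perp w$ to $E$. Each step lowers $\|v-P_Ev\|^2$ by at least $\theta_n^2$. So there are at most $R^2(\ln n)^{1/4}$ steps, and only $e^{o(n)}$ possible subspaces $E$.

Round $P_Ev$ to a $\theta_n$-net of the ball of radius $R$ in $E^k$. This gives a deterministic set $\mathcal B$ of $e^{o(n)}$ tuples, such that $\mathcal V$ is covered by the sets
$$\mathcal V'(b)=\{v\in\mathcal V(b):\|v_l-b_l\|_{\mathcal S}\le2\theta_n\text{ for all }l\},\qquad b\in\mathcal B.$$
Discard the empty ones. Let $\Theta_b\subset\mathcal V'(b)$ be a $\delta$-net of size $e^{O(n)}$, and define $\Phi^b_I$ using this set and the loss $\psi(g_i,\langle a_i,v\rangle)$.

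Fix a small $\zeta>0$. By (III.1), Markov's inequality, and uniform continuity of $\psi$ on compact sets, we can choose a constant $\delta$ with the following property. Moving any $v$ to its net point changes all but $\lfloor\zeta m\rfloor$ of the losses by at most $\zeta$. So the infimum in the proposition is at least
$$\min_{b\in\mathcal B,\ |I|=\lfloor\zeta m\rfloor}\Phi_I^b-\zeta .$$
By Lemma III.3(a) and a union bound over $b$ and $I$, this is w.h.p. at least $\min_b\mathbb E\Phi^b-K\sqrt{\zeta\ln(1/\zeta)}$, where $K$ is independent of $\delta$ and $\zeta$.

For $v^1,\dots,v^p\in\Theta_b$, Corollary III.2 applies with $r=(x,v^1-b,\dots,v^p-b)$. Lemma III.3(b) therefore gives $\mathbb E\Phi^b\ge H(b)-o(1)$, uniformly in $b$. Take $\zeta$ small. $\square$

## IV. Phase Retrieval Using Gaussian Measurements

### A. Descent cone

Let $\Gamma\in\mathcal K$ with $\Gamma\ne xx^*$, and put $t=1-\langle x,\Gamma x\rangle$. Then
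$$(\Gamma-xx^*)/t=-xx^*+hx^*+xh^*+Z,\tag{IV.1}$$
where $h\perp x$, and $Z\succeq0$ is supported on $x^\perp$, with $\mathrm{tr}Z\le1$. The partial trace constraints say that the traceless matrices
$$\Delta_j(h,Z)=h+h^\dagger+\rho_j(Z)-(\mathrm{tr}Z)I,\qquad j=1,2,$$
vanish. The ratio in (I.2) equals
$$L(h,Z)=\mathrm{avg}_i\,\big|2\,\mathrm{Re}(\bar g_i\langle a_i,h\rangle)+a_i^*Za_i-|g_i|^2\big|.\tag{IV.2}$$
We write $L_G$ for the same expression with the rows of $G$ in place of the $a_i^*$.

Given $R$, call a pair $(h,Z)$ on $x^\perp$ *$\eta$-feasible* if
$$\|h\|\le R,\qquad Z\succeq0,\qquad\mathrm{tr}Z\le1+\eta,\qquad\|\Delta_1\|,\|\Delta_2\|\le\eta .$$
These pairs form a convex set. As in [16], we will reduce to bounded rank.

**Lemma IV.1.** *Let $(h,Z)$ be $\eta$-feasible, with $\eta\le1$. Let $Z_k=\sum_{j\le k}v_jv_j^*$, where the $v_j$ are independent Gaussian vectors with covariance $Z/k$. Then $(h,Z_k)$ is $(\eta+\eta')$-feasible with probability at least $1-K_R/(k\eta'^2)$. Also, $\mathbb E|u^*(Z_k-Z)u|\le k^{-1/2}u^*Zu$ for each fixed $u$.*

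*Proof.* Wick's formula gives $\mathbb E\|\rho_1(Z_k-Z)\|^2=\|\rho_2(Z)\|^2/k$, and the same with the indices exchanged. Feasibility gives $\|\rho_j(Z)\|\le2R+3$. Also, $\mathrm{Var}(\mathrm{tr}Z_k)\le4/k$ and $\mathrm{Var}(u^*Z_ku)=(u^*Zu)^2/k$. Apply Chebyshev's inequality and Cauchy–Schwarz. $\square$

### B. The limiting problem

Let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussians. Let $c_1,c_2,\dots$ and $z_1,z_2,\dots$ be free standard circular elements, generating a tracial von Neumann algebra $(\mathcal M,\tau)$. We call the $z_j$ *seeds*. Put $\mathcal H=L^2(\mathcal M,\tau)$. Polynomials may involve adjoints and complex conjugates.

By applying Gram–Schmidt to suitably ordered monomials, choose:

- an orthonormal basis $p_1=1,p_2,\dots$ of $\mathcal H$ whose linear span is the set of polynomials, where $p_j$ involves only seeds and $c_1,\dots,c_{j-1}$;
- an orthonormal basis $q_1,q_2,\dots$ of $L^2(\xi)$ whose linear span is the set of polynomials, where $q_j$ involves only $\xi_1,\dots,\xi_j$.

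Define isometries by $\mathsf Wp_j=\xi_j$ and $\mathsf Vq_j=c_j$, and put
$$\mathsf G=\mathsf W+\alpha^{-1/2}\mathsf V^*:\ \mathcal H\to L^2(\xi),\qquad g=\mathsf G1=\xi_1 .$$

A *limit pair* consists of a traceless polynomial $h\in\mathcal H$ and a finite sum $Z=\sum_jv_jv_j^*$, where the $v_j$ are traceless polynomials and $\mathrm{tr}Z\le1$. Define $\Delta_1,\Delta_2$ as before, and let
$$\mathsf r=2\,\mathrm{Re}(\bar g\,\mathsf Gh)+\sum_j|\mathsf Gv_j|^2-|g|^2 .$$
Taking the inner infimum over limit pairs, we set
$$\kappa_R=\lim_{\eta\downarrow0}\ \inf\big\{\mathbb E|\mathsf r|:\ \|h\|\le R,\ \|\Delta_1\|_1+\|\Delta_2\|_1\le\eta\big\},\qquad\kappa_*(\alpha)=\inf_R\kappa_R.\tag{IV.3}$$
The zero pair shows that $\kappa_R\le1$.

To return to finite dimension, let $\hat\xi_j\in\mathbb C^m$ have standard Gaussian entries. Let $\hat c_j,\hat z_j$ be Ginibre matrices, that is, Gaussian vectors in $\mathbb C^n$ with covariance $I/n$. Take all of these to be independent. A hat on a polynomial means that we substitute these variables, coordinatewise in the case of the $\hat\xi_j$.

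Empirical averages converge by the law of large numbers. Normalized traces and operator norms of polynomials in the Ginibre matrices converge to those in $\mathcal M$, by the theorems of Voiculescu and of Haagerup and Thorbjørnsen [17].

**Lemma IV.2.** *We can couple $G$ with these variables so that, for all polynomials $p,q$,*
$$\|G\hat p-\widehat{\mathsf Gp}\|\to0,\qquad\|G^*\hat q-\widehat{\mathsf G^*q}\|\to0\quad\text{in probability.}$$
*Moreover, fix $J$, and let $P,Q$ project onto the spans of $(\hat p_j)_{j\le J}$ and $(\hat q_j)_{j\le J}$. Given the seeds and $(\hat\xi_j,\hat c_j)_{j\le J}$, the block $(I-Q)G(I-P)$ is standard Gaussian.*

*Proof.* This is the conditioning method of [18]. Draw the seeds independently of $G$. Then reveal $G\hat p_1,\ G^*\hat q_1,\ G\hat p_2,\dots$ in order. The queries are asymptotically orthonormal, so their Gram–Schmidt orthonormalizations $p'_j,q'_j$ differ from them by $o(1)$.

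Given the past, the component of $Gp_j'$ orthogonal to $\hat q_1,\dots,\hat q_{j-1}$ is a projected standard Gaussian vector. Fill in these $j-1$ directions with fresh Gaussians, and call the result $\hat\xi_j$. In the same way, obtain $\hat c_j$ from the component of $\sqrt{m/n}\,G^*q'_j$ orthogonal to $\hat p_1,\dots,\hat p_j$. The filled-in parts have norm $o(1)$. Each new variable is independent of the past, and the unrevealed block remains Gaussian. For each $d$, stop when the queries become linearly dependent, and draw the remaining variables independently. The stopping time tends to infinity in probability.

The limit operator has the same structure:
$$\mathsf Gp_j=\xi_j+\sum_{l<j}\langle\mathsf G^*q_l,p_j\rangle q_l,\qquad\mathsf G^*q_j=\alpha^{-1/2}c_j+\sum_{l\le j}\langle\mathsf Gp_l,q_j\rangle p_l .$$
The convergence statements follow by induction on the queries. $\square$

### C. Dual certificates

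A *certificate* consists of a real random variable $\lambda=\lambda(\xi)$ with $|\lambda|\le1$, and traceless self-adjoint $A,B\in\mathcal M$. Define
$$Dv=vA+Bv,\qquad\mathsf M=\mathsf G^*\lambda\mathsf G+D,\qquad w=P_\perp\big(\mathsf G^*(\lambda g)+A+B\big),$$
and let $e=\inf\{\langle v,\mathsf Mv\rangle:v\perp1,\ \|v\|=1\}$. For every limit pair,
$$\mathbb E[\lambda\mathsf r]+\tau(A\Delta_1)+\tau(B\Delta_2)=-\mathbb E[\lambda|g|^2]+2\,\mathrm{Re}\langle w,h\rangle+\mathrm{tr}(\mathsf MZ).\tag{IV.4}$$
The infimum of (IV.4) over limit pairs with $\|h\|\le R$ is the *value* of the certificate,
$$-\mathbb E[\lambda|g|^2]-2R\|w\|+\min(0,e).\tag{IV.5}$$

For each $\varepsilon>0$, some certificate has value at least $\kappa_R-\varepsilon$. To see this, note that the triples $(\mathsf r,\Delta_1,\Delta_2)$ form a convex set. For large $\beta$, its distance from zero in the norm $\mathbb E|\mathsf r|+\beta\|\Delta_1\|_1+\beta\|\Delta_2\|_1$ is at least $\kappa_R-\varepsilon$. The Hahn–Banach theorem then provides the certificate.

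Call a certificate *regular* if $\lambda$ is a continuous function of finitely many $\xi_j$, and $A,B$ are continuous functions of self-adjoint polynomials. Let $\mu$ be the classical convolution of the spectral distributions of $A$ and $B$.

**Lemma IV.3.** *(a) Let $\varphi$ be a bounded real function of $\xi$. Let $f>0$ be continuous, with $\int f^2d\mu=1$. If $\alpha\,\mathbb E\varphi^2\le(\int f\,d\mu)^2$, then*
$$e\le\mathbb E[\lambda(1+\varphi)^2]+\int tf(t)^2\,d\mu(t).$$

*(b) For each $\varepsilon>0$, some regular certificate has value at least $\kappa_R-\varepsilon$.*

*Proof.* Choose regular certificates $(\lambda_J,A_J,B_J)$ converging to $(\lambda,A,B)$ boundedly and in $L^2$. By clipping, we may assume that $\lambda_J\ge\operatorname{ess\,inf}\lambda$ and $D_J\succeq\min\operatorname{supp}\mu-o(1)$.

Let $\mathcal C\subset\mathcal H$ be the closed complex span of the $c_j$ and $z_j$. Let $u_J,u'_J$ be bounded sequences in $\mathcal H$, with $u_J\to0$ weakly. If $\psi_J\to\psi$ in $L^2(\xi)$ and $f$ is continuous, then
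$$\begin{aligned}\mathbb E\big[\psi_J\,\overline{\mathsf Wu_J}\,\mathsf Wu'_J\big]&=(\mathbb E\psi)\langle u_J,u'_J\rangle+o(1),\\\langle u_J,f(D_J)u'_J\rangle&=\Big(\int f\,d\mu\Big)\langle u_J,u_J'\rangle+o(1)\quad\text{if }u_J,u'_J\in\mathcal C.\end{aligned}\tag{IV.6}$$
The second line also holds with $D$ in place of $D_J$.

To prove (IV.6), note that $\mathbb E|\mathsf Wu|^4=2\|u\|^4$, and that $\|u\|_\infty=2\|u\|$ on $\mathcal C$. So we may approximate $f$ by a polynomial, and $\psi_J,A_J,B_J$ by fixed functions of finitely many generators. The coordinates of $\mathsf Wu_J$ and $u_J$ along these generators tend to zero. The first line now follows from independence. The second follows from freeness, which gives $\tau(u^\dagger B^ku'A^l)=\langle u,u'\rangle\tau(B^k)\tau(A^l)$ when $u,u'\in\mathcal C$ and $u$ is orthogonal to these generators.

(a) Put $\gamma=\int f\,d\mu$ and $s=\alpha\mathbb E\varphi^2/\gamma^2\le1$. Fix $T$, and define recursively
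$$u_0=z_J,\qquad v_l=f(D)u_l,\qquad u_{l+1}=\frac{\sqrt\alpha}\gamma\,\mathsf V(\varphi\,\mathsf Wv_l)+\sqrt{1-s}\;z_{J+l+1}.$$
As $J\to\infty$, all of these vectors tend weakly to zero. By (IV.6) and induction, both $(u_l)$ and $(v_l)$ are asymptotically orthonormal. Moreover,
$$\langle v_l,Dv_{l'}\rangle\to\delta_{ll'}\int tf^2d\mu,\qquad P_{\mathcal C}v_l=\gamma u_l+o(1).$$
The last relation gives $\mathsf Gv_{l+1}=\mathsf Wv_{l+1}+\varphi\,\mathsf Wv_l+o(1)$. Hence $v=T^{-1/2}\sum_{l=1}^Tv_l$ satisfies
$$\mathsf Gv=(1+\varphi)\mathsf Wv+O(T^{-1/2})+o(1).$$
Evaluate $\langle v,\mathsf Mv\rangle$ using (IV.6). Letting $J\to\infty$ and then $T\to\infty$ proves (a).

(b) We have $\mathsf M_J\to\mathsf M$ strongly and $w_J\to w$. So it suffices to show that $\liminf e_J\ge e$.

Restrict (a) to $\varphi\ge-1$. In the variables $(1+\varphi)^2$ and $f^2$, the objective is linear and the constraint is convex. The constraint is strict at $\varphi=0$, $f=1$. So there is a Lagrange multiplier $\sigma\ge0$ such that
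$$\mathbb E[\lambda(1+\varphi)^2+\sigma\varphi^2]+\Big[\int tf^2d\mu-\frac\sigma\alpha\Big(\int f\,d\mu\Big)^2\Big]\ge e$$
for all bounded $\varphi\ge-1$ and all normalized $f>0$. This forces $\lambda+\sigma\ge0$. Let $-\omega$ be the infimum over $f$ of the second bracket.

Fix $\delta>0$, and put $\delta'=\delta(1+1/\alpha)$. Increase $\sigma$ by $\delta$ and $\omega$ by $\delta'$. Then $\lambda+\sigma\ge\delta$, and $t+\omega\ge\delta$ on the support of $\mu$. The choices $\varphi=-\lambda/(\sigma+\lambda)$ and $f\propto(t+\omega)^{-1}$ give
$$\mathbb E\frac{\sigma\lambda}{\sigma+\lambda}-\omega\ge e-\delta',\qquad\frac\sigma\alpha\int\frac{d\mu(t)}{t+\omega}\le1.\tag{IV.7}$$

Now let $u_J\to0$ weakly, and put $y_J=P_{\mathcal C}u_J$. By Cauchy–Schwarz,
$$\|y_J\|^4\le\langle y_J,(D_J+\omega)^{-1}y_J\rangle\,\langle u_J,(D_J+\omega)u_J\rangle .$$
Since $\|\mathsf V^*u_J\|\le\|y_J\|$, equations (IV.6) and (IV.7) imply
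$$\frac\sigma\alpha\|\mathsf V^*u_J\|^2\le\langle u_J,(D_J+\omega)u_J\rangle+o(1).$$
We also have the scalar inequality
$$\lambda|\xi+y|^2\ge\frac{\sigma\lambda}{\sigma+\lambda}|\xi|^2-\sigma|y|^2\qquad(\sigma+\lambda>0).\tag{IV.8}$$
Apply it with $\lambda_J$, $\xi=\mathsf Wu_J$ and $y=\alpha^{-1/2}\mathsf V^*u_J$. Combining these bounds gives
$$\langle u_J,\mathsf M_Ju_J\rangle\ge(e-\delta')\|u_J\|^2-o(1).$$

Along a subsequence, any unit vectors $v_J\perp1$ have the form $v+u_J$, with $v\perp1$ and $u_J\to0$ weakly. The cross terms vanish by strong convergence. So $\liminf\langle v_J,\mathsf M_Jv_J\rangle\ge e-\delta'$, and $\delta$ is arbitrary. $\square$

### D. Lower-bounding $L_G$

We use the following consequence of Male's theorem [19, Thm. 1.1]. Let $\Lambda$ and $\hat D$ be Hermitian matrices of sizes $m$ and $n$, independent of a standard Gaussian matrix $G_0$. Suppose that each has a compactly supported limiting eigenvalue distribution, and *no outliers*, meaning that all its eigenvalues are within $o(1)$ of that support. Then the same holds for $G_0^*\Lambda G_0+\hat D$. To apply the theorem, realize $G_0$ as an off-diagonal block of a GUE matrix.

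**Proposition IV.4.** *For every $R$ and $\varepsilon>0$, there is $\eta>0$ such that w.h.p. every $\eta$-feasible pair has $L_G\ge\kappa_*(\alpha)-\varepsilon$.*

*Proof.* Take a regular certificate of value at least $\kappa_R-\varepsilon/2$. Substitute the variables of Lemma IV.2, and subtract the resulting $o(1)$ traces. This gives a diagonal matrix $\Lambda$, traceless matrices $\hat A,\hat B$, and the operator $M=G^*\Lambda G+\hat D$. Choose $J$ so that $\Lambda$ and $\hat D$ are determined by the seeds and the first $J$ steps.

Say that a sequence of vectors $u_d$ *represents* $u$ if $\|u_d-\hat p\|\to\|u-p\|$ in probability, for all polynomials $p$. The operators $G,G^*,\Lambda,\hat D,P_\perp$ have bounded norm w.h.p. They carry representatives to representatives of the corresponding images. For $G$ and $G^*$ this is Lemma IV.2, and for the others it follows from convergence of averages and traces.

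Let $M_\perp$ be the compression of $M$ to $x^\perp$. By taking moments, we see that the spectral measure of $M_\perp$ at $P_\perp u_d$ converges to a measure supported in $[e,\infty)$.

An unused seed is a Gaussian vector independent of $M$. Taking it as $u_d$ shows that the limiting eigenvalue distribution of $M$ is supported in $[e,\infty)$.

Next, let $G_0$ share the block $(I-Q)G(I-P)$ with $G$, and have fresh Gaussian entries in the other blocks. Then $G_0$ is independent of $\Lambda$ and $\hat D$. The matrix $\Lambda$ has no outliers because $\lambda$ is continuous, and $\hat D$ has none by [17]. The operator $M_0=G_0^*\Lambda G_0+\hat D$ differs from $M$ by bounded rank. So Male's theorem gives $M_0\succeq e-o(1)$.

Fix $\delta>0$. Suppose that $M_\perp$ has a unit eigenvector $v$ with eigenvalue below $e-\delta$. By the convergence of spectral measures, $v$ is asymptotically orthogonal to each $\hat p_j$ and each $G^*\hat q_j$. Hence $Pv\to0$ and $QGv\to0$. Also $QG_0(I-P)v\to0$, since this block has bounded rank and is fresh. Therefore $Gv=G_0v+o(1)$, and
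$$\langle v,Mv\rangle=\langle v,M_0v\rangle+o(1)\ge e-o(1).$$
So w.h.p. there is no such eigenvector.

Identity (IV.4) holds verbatim in finite dimension, and its other coefficients converge. Since $|\lambda|\le1$, it shows that $L_G$ is at least the value (IV.5) minus $K\eta+o(1)$, for all $\eta$-feasible pairs at once. $\square$

### E. Bounding the threshold

Put $\gamma_0=\mathbb E|g|=\sqrt\pi/2$.

**Proposition IV.5.** *We have $\kappa_*(\alpha)=0$ if $\alpha\le1/(2-\sqrt\pi)$, and $\kappa_*(\alpha)>0$ if $\alpha>2/(2-\sqrt\pi)$.*

*Proof.* Note that $\mathbb E(|g|-1)^2=2-\sqrt\pi$. In the first case, apply Lemma IV.3(a) with $f=1$ and $\varphi=\min(|g|,T)-1$, and let $T\to\infty$. Since $A$ and $B$ are traceless, we get $e\le\mathbb E[\lambda|g|^2]$. So every certificate has value at most zero, and $\kappa_R=0$.

In the second case, take any limit pair. Let $\vartheta=\arg(\bar g\,\mathsf Wh)$, or $\vartheta=\arg g$ if $h=0$. Since $g$ is independent of all $\mathsf Wu$ with $u\perp1$, so is the pair $(|g|,\vartheta)$. The angle $\vartheta$ is uniform and independent of $|g|$. With $q=0.45$, put
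$$\lambda=\frac{1+q\cos\vartheta}{\max(|g|,\delta)}-1\in(-1,2/\delta).$$
As $\delta\to0$, we have
$$\mathbb E\frac\lambda{1+\lambda}\to1-\frac{\gamma_0}{\sqrt{1-q^2}}>0,\qquad-\mathbb E[\lambda|g|^2]\to1-\gamma_0,$$
$$\mathbb E[\lambda^2|g|^2]\to2-2\gamma_0+q^2/2<0.329,\qquad2\,\mathrm{Re}\,\mathbb E[\lambda\bar g\,\mathsf Wh]=(q\gamma_0+o(1))\|h\| .$$
The rates do not depend on the pair.

For small $\delta$, inequality (IV.8) with $\sigma=1$ gives $\sum_j\mathbb E[\lambda|\mathsf Gv_j|^2]\ge-1/\alpha$. Bound the term containing $\mathsf V^*h$ by Cauchy–Schwarz. We obtain
$$\mathbb E[\lambda\mathsf r]\ge1-\gamma_0-\frac1\alpha-o(1)+\Big(q\gamma_0-2\sqrt{0.329/\alpha}-o(1)\Big)\|h\| .$$
Our assumption on $\alpha$ says that $1-\gamma_0>1/\alpha$. It also gives $2\sqrt{0.329/\alpha}<0.388$, while $q\gamma_0>0.398$. Fixing a small $\delta$ therefore bounds $\mathbb E|\mathsf r|$ below by a positive constant, uniformly over limit pairs. $\square$

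## V. Phase Retrieval Using Unitary 2-Designs

### A. Bounding $h$

**Lemma V.1.** *Let $\alpha\ge4$. There is $K=K(\alpha)$ such that w.h.p. $\|h\|\le K(1+L(h,Z))$, for all $h\perp x$ and all $Z\succeq0$ with $\mathrm{tr}Z\le1$.*

*Proof.* Apply Proposition III.4 to the unit sphere of $x^\perp$, with $\psi(g,y)=\min(|\mathrm{Re}\,\bar gy|,1)$. To bound $H(b)$, let $\omega_i$ be the phase of $(Gx)_i$, and put
$$s_i=\mathrm{Re}\big(\bar\omega_i\langle a_i,b\rangle\big),\qquad(Tr)_i=\mathrm{Re}\big(\bar\omega_i(Gr)_i\big)\quad(r\perp x).$$
Then $T$ is a real $m\times(2n-2)$ Gaussian matrix, independent of $s$.

Fix a set $I$ of at least $3m/4$ rows. For some $\varepsilon_1>0$, the following hold with probability at least $1-e^{-\varepsilon_1m}$:

- $\|s_I\|_{\ell_2}\ge\varepsilon_1\sqrt m\,\|b\|$, by the Paley–Zygmund and Chernoff inequalities;
- the least singular value of $T_I$ is at least $\varepsilon_1\sqrt m$;
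- the distance from $s_I$ to the range of $T_I$ is at least $\varepsilon_1\|s_I\|_{\ell_2}$.

Together these give $\|s_I+T_Ir\|_{\ell_2}\ge\varepsilon_2\sqrt m\,(\|b\|+\|r\|)$ for all $r$. For a small constant $\zeta$, take a union bound over all $I$ that omit at most $\zeta m$ rows. Then, whenever $\|b+r\|=1$, at least $\zeta m$ coordinates of $s+Tr$ have modulus at least $\varepsilon_2$. Also, w.h.p. at most $\zeta m/2$ of the $|(Gx)_i|$ are below $\sqrt\zeta/2$. So $H(b)$ is bounded below by a positive constant.

It follows that w.h.p., for every $h\perp x$, at least $\varepsilon_3m$ indices have $|\mathrm{Re}(\bar g_i\langle a_i,h\rangle)|\ge\varepsilon_3\|h\|$.

On the other hand, $\mathrm{avg}_i|g_i|^2\le2$ w.h.p. Averaging (III.1) over a Gaussian vector $u$ with covariance $Z$ gives $\mathrm{avg}_i(a_i^*Za_i)^{1/2}\le K$. By Markov's inequality, one of the above indices has $|g_i|^2\le K$ and $a_i^*Za_i\le K$, and its term in (IV.2) is at most $KL$. At that index, $\varepsilon_3\|h\|\le K(1+L)$. $\square$

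### B. Lower-bounding $\kappa(\mathcal A,U)$

We show that, for each $\varepsilon>0$, w.h.p.
$$\kappa(\mathcal A,U)\ge\kappa_*(\alpha)-4\varepsilon.\tag{V.1}$$
By Proposition IV.5, we may assume $\alpha\ge4$. We need only consider pairs from (IV.1) with $L\le2$. By Lemma V.1, they have $\|h\|\le R$ for a constant $R$. By (III.1) and (IV.2), they also have $\mathrm{avg}_i\,a_i^*Za_i\le K$.

Choose $\eta\le1$ so that Proposition IV.4 holds for $2\eta$-feasible pairs. Let $\mathcal V$ be the set of tuples $(v_0,\dots,v_k)$ in $x^\perp$ for which $(v_0,\sum_{j\ge1}v_jv_j^*)$ is $\eta$-feasible. If $k$ is a large constant, Lemma IV.1 replaces each of our pairs by a member of $\mathcal V$, increasing $L$ by at most $\varepsilon$.

Apply Proposition III.4, with radius $R+2$ and
$$\psi(g,y)=\Big|2\,\mathrm{Re}(\bar gy_0)+\sum_{j\ge1}|y_j|^2-|g|^2\Big| .$$
Then (V.1) follows from the next lemma.

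**Lemma V.2.** *For every sequence of tuples $b$, $\liminf H(b)\ge\kappa_*(\alpha)-\varepsilon$.*

The idea is to average a solution over the design samples. The average sees the spiky part only through its second moments, so a Gaussian matrix can imitate it.

*Proof.* Assume that $\mathcal V(b)$ is nonempty. Let $\mathcal O$ be conjugation by an independent Haar-random unitary. It fixes $x$ and preserves feasibility. By Schur's lemma, for $u\perp x$,
$$\mathbb E\,\mathcal Ou=0,\qquad\mathbb E(\mathcal Ou)(\mathcal Ou)^*=\|u\|^2P_\perp/(n-1).$$

The matrix $G\mathcal O$ is standard Gaussian. Use it in the definition of $H(b)$, and let $b+r$ be a measurable choice of minimizer, up to $o(1)$. Put $s_j=(\langle a_i,b_j\rangle)_{i\le m}$. The measurements of this tuple are $s_j+G\mathcal Or_j$.

Condition on $G$, and let $\mathbb E'$ average over $\mathcal O$ and the $a_i$. Put $\bar h=\mathbb E'\mathcal O(b_0+r_0)$. Then $G\bar h=\mathbb E'(s_0+G\mathcal Or_0)$. Let $(\tilde b,\tilde r,\tilde s)$ be a Gaussian vector whose covariance is the sum, over $j\ge1$, of the second moment matrices of $(\mathcal Ob_j,\mathcal Or_j,s_j)$ under $\mathbb E'$.

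By convexity, $(\bar h,\mathrm{Cov}(\tilde b+\tilde r))$ is $\eta$-feasible. Take $k'$ conditionally independent copies $(\tilde b_l,\tilde r_l,\tilde s_l)$, and put
$$\tilde Z=\frac1{k'}\sum_l(\tilde b_l+\tilde r_l)(\tilde b_l+\tilde r_l)^* .$$
By Lemma IV.1, $(\bar h,\tilde Z)$ is $2\eta$-feasible with probability $1-O(1/k')$. Jensen's inequality and the variance bound in that lemma give
$$\mathbb E\,\mathrm{avg}_i\Big|2\,\mathrm{Re}\big(\overline{(Gx)_i}(G\bar h)_i\big)+\frac1{k'}\sum_l|(\tilde s_l+G\tilde r_l)_i|^2-|(Gx)_i|^2\Big|\le H(b)+\frac K{\sqrt{k'}}+o(1).\tag{V.2}$$

We now construct a standard Gaussian matrix $\tilde G$ such that, in probability,
$$\tilde Gx=Gx,\qquad\tilde G\bar h=G\bar h+o(1),\qquad\tilde G(\tilde b_l+\tilde r_l)=\tilde s_l+G\tilde r_l+o(1).\tag{V.3}$$
Put $q=\sum_{j\ge1}\|b_j\|^2$. The vectors $\tilde b$ and $\tilde s$ are uncorrelated, hence independent. The first has covariance $qP_\perp/(n-1)$, and the second has independent entries of variance $q$. This joint law does not depend on $G$, so they are independent of $G$.

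Passing to a subsequence, either $q\to0$ or $q$ is bounded below. In the first case, take $\tilde G=G$. In the second, orthonormalize the $\tilde b_l$ to get vectors $e_l$, let $\Pi$ project onto their span, and put
$$\tilde G=G(I-\Pi)+q^{-1/2}\sum_l\tilde s_le_l^* .$$
This matrix is standard Gaussian, and $\tilde b_l=\sqrt q\,e_l+o(1)$. The inner products $\langle\tilde b_l,\tilde r_{l'}\rangle$ and $\langle\tilde b_l,\bar h\rangle$ have conditional variance $O(1/n)$. Their conditional means are $o(1)$, by the definition of $\mathcal V(b)$. So $\Pi\tilde r_l\to0$ and $\Pi\bar h\to0$, which proves (V.3).

The average in (V.2) thus equals $L_{\tilde G}(\bar h,\tilde Z)+o(1)$ in probability. By Proposition IV.4, it is at least $\kappa_*(\alpha)-\varepsilon-o(1)$ with probability $1-O(1/k')-o(1)$. Let $d\to\infty$, and then $k'\to\infty$. $\square$

### C. Upper-bounding $\kappa(\mathcal A,U)$

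Call $Y=h'x^*+xh'^*+Z'$ *admissible* if $Z'\succeq0$ and, for some $\beta\ge0$,
$$h'+h'^\dagger+\rho_1(Z')=h'+h'^\dagger+\rho_2(Z')=-\beta I .$$
Write $Z'=\sum_ju_ju_j^*$, and consider the map
$$\mathcal L(X)=h'X+Xh'^\dagger+\sum_ju_jXu_j^\dagger .$$
For $t\ge0$, the map $e^{t\mathcal L}$ is completely positive, by the Lie product formula. Both it and its adjoint send $I$ to $e^{-\beta t}I$. So its Choi matrix lies in $\mathcal K$, and it equals $xx^*+tY+O(t^2)$. Hence, if $\langle x,Yx\rangle<0$,
$$\kappa(\mathcal A,U)\le\frac{\mathrm{avg}_i|a_i^*Ya_i|}{-\langle x,Yx\rangle}.\tag{V.4}$$

*1) A nearly feasible pair.* Fix $R$ and $\varepsilon>0$. Take limit pairs with $\|h\|\le R$, $\mathbb E|\mathsf r|\le\kappa_R+\varepsilon$ and $\|\Delta_j\|_1\to0$. By Mazur's lemma, we may pass to convex combinations so that $\rho=(\mathrm{tr}Z)1-h-h^\dagger$ converges in $\mathcal H$. Its limit is positive, because $\rho=\rho_1(Z)-\Delta_1$. So for each small $\eta>0$, there is such a pair with
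$$\|\Delta_j\|_1<\eta,\qquad\|\rho_-\|<\eta,$$
where subscripts $\pm$ denote positive and negative parts.

Substitute the variables of Lemma IV.2. Remove the $o(1)$ traces, and rescale by $1-o(1)$ so that $\mathrm{tr}Z\le1$. We keep the same letters for the resulting matrices. W.h.p. they satisfy the same two inequalities, have bounded operator norms, and have $L_G\le\kappa_R+2\varepsilon$.

*2) Repairing the constraints.* We use the smoothing construction of [20]. Put
$$\rho'=\rho_++\eta I,\qquad N_l=(\Delta_l)_+,\qquad T_l=\rho'^{1/2}(\rho'+N_l)^{-1/2},\qquad v_j'=T_2v_jT_1^\dagger .$$
The $T_l$ are contractions, and $\rho_l(Z)\preceq\rho'+N_l$. Therefore
$$\sigma_l:=\rho'-\rho_l\Big(\sum_jv'_jv_j'^*\Big)\succeq0,\qquad l=1,2 .$$
The Powers–Størmer inequality gives
$$\tau\big((I-T_l)\rho_l(Z)(I-T_l)^\dagger\big)\le\|(\rho'+N_l)^{1/2}-\rho'^{1/2}\|^2\le\tau(N_l)\le\eta .$$
So $\sum_j\|v_j-v_j'\|^2\le4\eta$. It follows that the common value $s=\tau(\sigma_1)=\tau(\sigma_2)$ lies in $[\eta,K\sqrt\eta]$.

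Define $Z''\succeq0$ by $Z''v=\sigma_2v\sigma_1/(ns)$. Direct calculation gives
$$\rho_l(Z'')=\sigma_l,\qquad\mathrm{tr}Z''=s,\qquad\|Z''\|_F=\|\sigma_1\|\|\sigma_2\|/(ds)\to0 .$$
Now put
$$h'=h-\tfrac12(I+\rho'-\rho),\qquad Z'=\sum_jv'_jv_j'^*+Z'' .$$
The resulting $Y$ is admissible, with $\beta=1-\mathrm{tr}Z$. It is within $K\sqrt\eta$ of $-xx^*+hx^*+xh^*+Z$ in trace norm, where $K$ is absolute. In particular, $-\langle x,Yx\rangle\ge1-K\sqrt\eta$.

*3) Passing to the design.* The joint law of $h'$ and the $v'_j$ is invariant under conjugation, and their operator norms are bounded w.h.p. For fixed $v$ and $w\in\mathcal S$, the function $O\mapsto\langle w,OvO^\dagger\rangle$ is $2\|v\|_\infty$-Lipschitz, with mean $\tau(v)\langle w,x\rangle$. So (II.1) and a union bound show that $\|h'\|_{\mathcal S}$ and $\|v_j'\|_{\mathcal S}$ tend to zero in probability.

Thus, for some deterministic $\delta_n\to0$, our triple $(h',v',Z'')$ lies w.h.p. in the deterministic set defined by these conditions:

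- $Y$ is admissible, and $-\langle x,Yx\rangle\ge1-K\sqrt\eta$;
- $\|h'\|\le R+2$, $\|v'\|\le1$, $Z''\succeq0$, and $\mathrm{tr}Z''\le K\sqrt\eta$;
- $\|h'\|_{\mathcal S}$, $\|v'_j\|_{\mathcal S}$ and $\|Z''\|_F$ are at most $\delta_n$.

Choose a subset $\Theta$ of size $e^{O(n)}$ whose components $(h',v')$ form a $\sqrt\eta$-net. The corresponding operators $Y$ form an $O(\sqrt\eta)$-net in trace norm. Since $G$ has bounded norm, the minimum over $\Theta$ of the Gaussian loss is at most $\kappa_R+2\varepsilon+O(\sqrt\eta)$ w.h.p. This minimum is bounded in $L^2$, so the same bound holds in expectation, up to $o(1)$.

By (II.2), $a^*Z''a-\mathrm{tr}Z''\to0$ in $L^2$, and the same holds for Gaussian vectors. Together with Corollary III.2 for $b=0$, this verifies the hypothesis of Lemma III.3(b) for the loss $|a^*Ya|$. By (V.4),
$$\limsup\mathbb E\,\kappa(\mathcal A,U)\le\frac{\kappa_R+2\varepsilon+O(\sqrt\eta)}{1-K\sqrt\eta}.$$
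Letting $\eta,\varepsilon\to0$ and $R\to\infty$, we get
$$\limsup\mathbb E\,\kappa(\mathcal A,U)\le\kappa_*(\alpha).\tag{V.5}$$

### D. Final result

Since $\kappa(\mathcal A,U)\ge0$, inequalities (V.1) and (V.5) imply convergence in probability. This proves Theorem I.2.

Adding measurements cannot decrease $m\,\kappa(\mathcal A,U)$, so $\alpha\kappa_*(\alpha)$ is nondecreasing. Put $\alpha_*=\inf\{\alpha:\kappa_*(\alpha)>0\}$. Proposition IV.5 gives the stated bounds on $\alpha_*$.

If $\alpha>\alpha_*$, then w.h.p. every pair from (IV.1) has $L\ge\kappa_*(\alpha)/2$. By Lemma V.1,
$$\|\Gamma-xx^*\|_*\le t(2+2\|h\|)\le Kt(1+L)\le K\Big(1+\frac2{\kappa_*(\alpha)}\Big)\,tL .$$
Since $tL=m^{-1}\|\mathcal A(\Gamma-xx^*)\|_{\ell_1}$, this is (I.3).

Conversely, $t\le\|\Gamma-xx^*\|_*$, so (I.3) implies $\kappa(\mathcal A,U)\ge1/K$. If $\alpha<\alpha_*$, this fails w.h.p. The proof of Theorem I.3 is complete. $\square$

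## VI. Phase Retrieval Using Spherical 2-Designs

For Theorem I.4, let $a=\sqrt n\,e^{i\vartheta}w$, with $w$ drawn from the design. The Poincaré inequality on the sphere gives (II.2), so the comparison results of Section III apply. We call $x$ *non-spiky* if $\|x\|_{\mathcal S}\to0$. By concentration on the sphere, this excludes a set of vanishing measure.

The rest of the proof carries over with the following simplifications.

1. The conditions on $\Delta_1$ and $\Delta_2$ are omitted everywhere.
2. In Section IV-B, $\mathcal H$ is the Hilbert space with orthonormal basis $\{1,c_j,z_j\}$. Its "polynomials" are finite linear combinations of these vectors. They are realized by $x$ and by Gaussian vectors with covariance $I/n$.
3. In Sections IV-C and IV-D, we have $A=B=0$, $D=0$ and $\mu=\delta_0$.
4. In Lemma V.2, $\mathcal O$ is a Haar-random unitary on $x^\perp$ that fixes $x$.
5. In Section V-C no repair is needed, and we take $Y=-xx^*+hx^*+xh^*+Z$. Up to $o(1)$, the vectors $h$ and $v_j$ are Gaussian, so they are non-spiky by a union bound. Inequality (V.4) follows from the curve
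$$\Gamma_t=\frac{(1-t)(x+th)(x+th)^*+tZ}{1+t^2\|h\|^2},$$
which lies in $\mathcal K$ for $0\le t\le1$ and has derivative $Y$ at $t=0$.

The proof of Proposition IV.5 does not use the partial trace constraints, so the bounds on the threshold are unchanged. This proves Theorem I.4. $\square$

## References

[1] S. Kimmel and Y.-K. Liu, "Phase retrieval using unitary 2-designs," *Proc. SampTA*, 2017; arXiv:1510.08887.

[2] S. Kimmel, M. P. da Silva, C. A. Ryan, B. R. Johnson and T. Ohki, "Robust extraction of tomographic information via randomized benchmarking," *Phys. Rev. X* 4, 011050, 2014.

[3] I. Roth, R. Kueng, S. Kimmel, Y.-K. Liu, D. Gross, J. Eisert and M. Kliesch, "Recovering quantum gates from few average gate fidelities," *Phys. Rev. Lett.* 121, 170502, 2018.

[4] E. J. Candès, T. Strohmer and V. Voroninski, "PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.* 66, 2013.

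[5] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.* 14, 2014.

[6] R. Kueng, H. Rauhut and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.* 42, 2017.

[7] G. Huang and S. Li, "Low-rank matrix recovery via heavy-tailed quadratic sampling," arXiv:2607.08671.

[8] D. Gross, F. Krahmer and R. Kueng, "A partial derandomization of PhaseLift using spherical designs," *J. Fourier Anal. Appl.* 21, 2015.

[9] E. Abbasi, F. Salehi and B. Hassibi, "Universality in learning from linear measurements," arXiv:1906.08396.

[10] F. Koehler and Y. Sohn, "Universality and sharp thresholds for ellipsoid fitting," arXiv:2608.27372.

[11] A. Montanari and B. Saeed, "Universality of empirical risk minimization," arXiv:2202.08832.

[12] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

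[13] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.* 12, 1984.

[14] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.* 34, 2006.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 1999.

[16] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," *Proc. STOC*, 2016.

[17] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Ann. of Math.* 162, 2005.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.* 325, 2014.

[19] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Related Fields* 154, 2012; arXiv:1004.4155.

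[20] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inform. Theory* 55, 2009.
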